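# Localized Multiple Kernel Learning: A Threshold at d/2 Clusters for Learning One of d Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples convex localized $\ell_p$-norm multiple kernel learning (MKL), $1<p<\infty$, needs when the label equals one of $d$ independent uniform bits. The $M$ kernels and the $l$ soft clusters are chosen optimally, but without seeing the labels. If $l\le\gamma d$ with $\gamma<1/2$, and the target error is small enough in terms of $\gamma$, then order $d/M$ examples are necessary. For $M\le d^{1/p}$, global MKL already attains this order. If $l\ge\gamma d$ with $\gamma>1/2$, then two kernels and order $\log d$ examples suffice, which is optimal. The lower bounds hold for every loss. The upper bounds use a class-weighted hinge loss and purpose-built kernels and memberships.

**Keywords:** Multiple kernel learning, Localized algorithms, Sample complexity lower bounds

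## 1 Introduction

A kernel machine predicts with a combination of $n$ kernel functions, one for each training example. This limits what it can learn, however well the kernel is chosen. If the label is a copy of one of $d$ input features, a fixed kernel needs order $d$ examples, although order $\log d$ examples identify the feature [12, 21]. Multiple kernel learning (MKL) relaxes the limitation by fitting the weights of $M$ base kernels to the labels [14, 15].

Localized MKL lets these weights vary over the input space [11]. Lei, Binder, Dogan and Kloft [16] gave a convex formulation, CLMKL, which fixes $l$ soft clusters in advance and learns separate kernel weights for each. The method therefore adapts $lM$ weights instead of $M$. One might expect $l$ clusters to be worth $l$ times as many kernels. One might also expect them to be worth nothing when $M$ is small: for $M=2$, the regularizing norm is within a factor $\sqrt2$ of a Hilbert norm, whatever $l$ is.

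This paper determines what the clusters are worth for learning one of $d$ independent uniform bits from noiseless labels. Let $1<p<\infty$, and let kernels and memberships be chosen without the labels.

* With at most $\gamma d$ clusters, $\gamma<1/2$, a sufficiently small error requires $\Omega(d/M)$ examples. For $M\le d^{1/p}$ a single cluster attains this, so localization gains at most a constant factor.
* With $\gamma d$ clusters, $\gamma>1/2$, and only two kernels, CLMKL can reach any fixed error from $O(\log d)$ examples.

Both upper bounds use a class-weighted hinge loss. For fixed $M\ge2$ and small error, the sample complexity thus stays linear in $d$ up to about $d/2$ clusters and then becomes logarithmic. The Rademacher bound of [16] becomes informative only at order $d$ examples on both sides of the threshold (Section 5). Below the threshold no analysis can improve this order. Above it, an exponential improvement is possible.

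### 1.1 Related Work

The closest results are dimension bounds for a fixed kernel, due to Ben-David, Eiron and Simon [3], Warmuth and Vishwanathan [21], and Kamath, Montasser and Srebro [12]. A CLMKL predictor lies in the span of $lMn+1$ label-independent functions, so these arguments give $lMn=\Omega(d)$. This is vacuous when $l$ is proportional to $d$. Our bound removes the factor $l$ altogether.

For global MKL, Kloft and Blanchard [13] and Suzuki [19] prove complexity and minimax lower bounds for prescribed families of kernels, whereas we optimize over all kernels. Logarithmic sample complexity is known for $\ell_1$-norm MKL with one kernel per feature [7]. Our construction has two kernels and a non-sparse regularizer.

Several tools are borrowed. Counting sign patterns to bound dimensions goes back to Alon, Frankl and Rödl [1]. The standard counts for polynomials [2, 22] would lose a factor exponential in $l$ here, and would miss the constant $1/2$. We instead count critical points of a logarithmic potential, an idea used in [6], and apply Bernstein's theorem [4]. The constant $1/2$ reflects Cover's perceptron capacity [8], which Füredi [10] extended to binary vectors. Combining Cover's count with an allowed fraction of errors is due to Mitchison and Durbin [17]. Our constructions use the familiar device of a private coordinate for each example [9], and the localized one makes CLMKL carry out Valiant's elimination rule [20].

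## 2 Sample Complexity of Convex Localized MKL

### 2.1 Problem setting and notation

Write $\mathbb N_d=\{1,\dots,d\}$ and $\mathcal X=\{\pm1\}^d$, and let $x^t$ be the $t$-th coordinate of $x$. The relevant feature $s$ is uniform on $\mathbb N_d$. Independently, the inputs $x_1,\dots,x_n$ are independent and uniform on $\mathcal X$. The labels are $y_i=x_i^s$. For a uniform test point $x$, put
$$\mathrm{err}_s(f)=\Pr[\operatorname{sgn}f(x)\ne x^s],\qquad \operatorname{sgn}0:=-1 .$$
We write $h$ for the binary entropy in bits and $S(a,b)=\sum_{i=0}^b\binom ai$.

Let $k_1,\dots,k_M$ be kernels with feature maps $\phi_1,\dots,\phi_M$. Let $c_1,\dots,c_l:\mathcal X\to[0,1]$ be membership functions summing to one. The model of [16] is
$$f(x)=\sum_{j\in\mathbb N_l}c_j(x)\sum_{m\in\mathbb N_M}\langle w_j^{(m)},\phi_m(x)\rangle+b .$$
Put $\|w_j\|_{2,r}=(\sum_m\|w_j^{(m)}\|^r)^{1/r}$. After the kernel weights are eliminated, the training problem reads as follows [16, Section 4].

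**Problem 1 (CLMKL).** Given $p\ge1$, $C>0$ and a real-valued loss $\ell$ that is convex in its first argument, solve
$$\min_{w,b}\ \Omega(w)+C\sum_{i\in\mathbb N_n}\ell(f(x_i),y_i),\qquad \Omega(w)=\frac12\sum_{j\in\mathbb N_l}\|w_j\|_{2,\frac{2p}{p+1}}^2 .\tag{P}$$

The case $l=1$ is global $\ell_p$-norm MKL.

**Definition 2.** Fix $p$ and $d$. A *design* consists of the kernels, the memberships, the loss and $C$. It may depend on $n$, but is chosen before the data, and (P) must have a minimizer for every training set. Its *error* is $\mathbb E\sup_f\mathrm{err}_s(f)$, where $f$ ranges over the minimizers. Let $n^*_\varepsilon(l,M)$ be the least $n\ge1$ for which some design with at most $l$ clusters and at most $M$ kernels has error at most $\varepsilon$.

### 2.2 Representer Theorem

Projecting $w_j^{(m)}$ onto the span of the vectors $c_j(x_i)\phi_m(x_i)$ preserves the training loss. It strictly decreases $\Omega$ unless it changes nothing. Hence every minimizer has the form
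$$f(x)=b+\sum_{j\in\mathbb N_l}\sum_{m\in\mathbb N_M}\sum_{i\in\mathbb N_n}a_{jmi}\,c_j(x)\,k_m(x_i,x),\tag{1}$$
and $w_j=0$ whenever $c_j$ vanishes on all training inputs.

For $1<p<\infty$, put $p^*=p/(p-1)$ and $q=2p^*>2$. The optimality conditions and [16, Theorem 3] give more detail. Every minimizer has dual variables $\alpha_i\in-C\,\partial\ell(f(x_i),y_i)$ with $\sum_i\alpha_i=0$, such that
$$g_j^{(m)}=\sum_i\alpha_ic_j(x_i)\phi_m(x_i),\qquad w_j^{(m)}=\beta_{jm}g_j^{(m)},\qquad \beta_{jm}=\bigg(\frac{\|g_j^{(m)}\|}{\|g_j\|_{2,q}}\bigg)^{q-2}.\tag{2}$$
Here $\beta_{jm}:=0$ if $g_j=0$. Moreover, $\Omega(w)=\frac12\sum_j\|g_j\|_{2,q}^2$.

### 2.3 Main result

**Theorem 3 (Cluster Threshold).** *Fix $1<p<\infty$, $\gamma>0$ and $0<\varepsilon<1/2$. The following hold for all sufficiently large $d$, with constants depending only on $p,\gamma,\varepsilon$.*

1. *If $\gamma<1/2$ and $h(\gamma)+h(\varepsilon)<1$, then $n^*_\varepsilon(l,M)=\Theta(d/M)$ for all $1\le l\le\gamma d$ and $1\le M\le d^{1/p}$.*
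2. *If $\gamma>1/2$, then $n^*_\varepsilon(l,M)=\Theta(\log d)$ for all $l\ge\gamma d$ and $M\ge2$.*

Every $\gamma<1/2$ meets the entropy condition once $\varepsilon$ is small enough, and in this sense the constant $1/2$ is exact. For example, $\varepsilon=0.01$ allows $\gamma=1/3$. Sections 3 and 4 state the ingredients. All proofs are in Supplemental Material A.

## 3 Lower Bounds

All clusters share the same base kernels. Although (1) has $lMn$ terms, it therefore sees a test point only through the $l+Mn$ numbers $c_j(x)$ and $k_m(x_i,x)$. It is affine in each of these two groups, which leads to the following bound.

**Theorem 4 (CLMKL Lower Bound).** *Fix inputs $x_1,\dots,x_n$, kernels $k_1,\dots,k_M$ and real functions $c_1,\dots,c_l$. Let $f_1,\dots,f_d$ be any functions of the form (1), and put $\bar e=\frac1d\sum_s\mathrm{err}_s(f_s)$. Then*
$$2^{\,d(1-h(\bar e))}\le S(d+Mn,\,l)\;S(d+l,\,Mn).\tag{3}$$
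*In particular, let $\gamma,\varepsilon\in(0,1/2)$ satisfy $h(\gamma)+h(\varepsilon)<1$. There is $\kappa=\kappa(\gamma,\varepsilon)>0$ such that $l\le\gamma d$ and $Mn\le\kappa d$ imply $\bar e>\varepsilon$.*

The theorem holds for each set of training inputs separately, so the kernels and memberships may be fitted to those inputs. The coefficients of $f_s$ are unrestricted. The bound therefore also covers choosing $p$, $C$ and the loss from the labels, and stopping the training algorithm of [16] at any iteration.

In three cases no assumption on $l$ is needed.

**Corollary 5 (Cases without a Threshold).** *For each $0<\varepsilon<1/2$ there is $\kappa>0$ such that CLMKL has error above $\varepsilon$ whenever $Mn\le\kappa d$ and one of the following holds:*

1. *the memberships take values in $\{0,1\}$;*
2. *there is one membership function for each part of a partition of the training inputs, and these functions are computed without the labels;*
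3. *$M=1$.*

The second case includes the softened kernel k-means clusters of [16], at any temperature chosen without the labels.

## 4 Matching Constructions

Both constructions use the class-weighted hinge loss
$$\ell(t,+1)=(1-t)_+,\qquad \ell(t,-1)=2(1+t)_+,\qquad\text{with } C=9n .\tag{4}$$

### 4.1 Below the Threshold

**Theorem 6 (Global MKL Attains the Bound).** *Fix $1<p<\infty$ and $\varepsilon>0$. For all large $d$ and all $1\le M\le d^{1/p}$, some design with one cluster, at most $M$ kernels and the loss (4) has error at most $\varepsilon$ with $n=O_{p,\varepsilon}(d/M)$.*

The features are split into blocks of size $O(d/M)$. The kernel weights single out the block containing $s$, and the dual variables find $s$ within it.

### 4.2 Above the Threshold

**Theorem 7 (Two Kernels Suffice).** *Fix $1<p<\infty$, $\gamma>1/2$ and $\varepsilon>0$. For all large $d$, some design with at most $\gamma d$ clusters, two kernels and the loss (4) has error at most $\varepsilon$ with $n=O_{\gamma,\varepsilon}(\log d)$. One kernel has rank one and the other is diagonal.*

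This construction exploits the separate normalization of each cluster in (2). Suppose a cluster contains a positive example from a designated region. Then it spends almost all of its kernel weight on the diagonal kernel, which has no effect on new points, so the cluster is switched off. The memberships are arranged so that the clusters left on form a set $J_s$ determined by $s$. A capacity argument shows that about $d/2$ memberships can encode almost all $d$ bits of a test point, with bit $s$ read from their sum over $J_s$.

## 5 Comparison with the Generalization Error Bounds

Let $H_{p,D}$ be the class of models with $b=0$ and $2\Omega(w)\le D$, and assume $k_m(x,x)\le B$. Theorem 8 of [16] bounds its empirical Rademacher complexity by
$$\mathcal R=\frac{\sqrt{DB}}{n}\inf_{2\le t\le \frac{2p}{p-1}}\Big(tM^{2/t}\sum_{j,i}c_j^2(x_i)\Big)^{1/2}.$$

**Proposition 8 (Limit of the Rademacher Bound).** *Fix a design with any number of clusters. Suppose that for each $s$ some $f_s\in H_{p,D}$ has hinge risk $\mathbb E(1-x^sf_s(x))_+\le1/2$. Then $\mathbb E\,\mathcal R^2\ge d/(2Mn)$.*

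For fixed $M$, this bound is therefore informative only from order $d$ examples on, an order it reaches with the linear kernel. Theorem 3 shows that this is the true order below the threshold, and that it is exponentially too large above it.

## 6 Conclusions

For learning one of $d$ features to small error with $2\le M\le d^{1/p}$ kernels, convex localization has no gradual benefit in order of magnitude. With at most $\gamma d$ clusters, $\gamma<1/2$, it is no better than global MKL up to constants. With $\gamma>1/2$ it can match the order of the best learning algorithm.

The constructions show that the lower bound cannot be extended, and are not practical proposals. Their kernels have widely separated scales, and their analysis uses noiseless labels. We have not determined the location of the transition for a fixed $\varepsilon$, the rate below the threshold for $M>d^{1/p}$, or whether the unweighted hinge loss attains the constant $1/2$.

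---

# Supplemental Material

## A Lemmata and Proofs

### A.1 Lemma Used for the Lower Bound

We use Bernstein's theorem [4]. If $N$ polynomials in $N$ variables have their exponent vectors in lattice polytopes $P_1,\dots,P_N$, then they have at most $\mathrm{MV}(P_1,\dots,P_N)$ isolated common zeros in $(\mathbb C\setminus\{0\})^N$. The mixed volume is normalized by $\mathrm{MV}(\Delta,\dots,\Delta)=1$, where $\Delta$ is the convex hull of $0$ and the unit vectors. It is monotone and Minkowski-additive in each argument. It vanishes if more than $r$ of its arguments lie in one $r$-dimensional subspace.

**Lemma A.1.** *Let $F_1,\dots,F_d$ be functions of $z=(c,u)\in\mathbb R^l\times\mathbb R^K$ that are affine in $c$ for fixed $u$, and affine in $u$ for fixed $c$. The number of $\sigma\in\{\pm1\}^d$ for which $U_\sigma=\{z:\sigma^sF_s(z)>0\text{ for all }s\}$ is nonempty is at most $S(d+K,l)\,S(d+l,K)$.*

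*Proof.* On the open set $\bigcup_\sigma U_\sigma$, define
$$\Psi(z)=\sum_s\log|F_s(z)|-\tfrac12\|z\|^2 .$$
By Sard's theorem, $\nabla\Psi$ has a regular value $v=(v_c,v_u)$. The function $\Psi(z)-\langle v,z\rangle$ tends to $-\infty$ at infinity and at the boundary of each $U_\sigma$. So it has a maximizer $z_\sigma$ in each nonempty $U_\sigma$. There $\nabla\Psi=v$, and hence $\nabla^2\Psi$ is invertible.

With $\mu_s=1/F_s(z_\sigma)$, each $z_\sigma$ gives a solution of the square system
$$\mu_sF_s=1\quad(s\in\mathbb N_d),\qquad \sum_s\mu_s\nabla_cF_s-c=v_c,\qquad \sum_s\mu_s\nabla_uF_s-u=v_u$$
in the variables $(\mu,c,u)$. Its Jacobian has the invertible block $\operatorname{diag}(F_s)$, whose Schur complement is $\nabla^2\Psi(z_\sigma)$. These solutions are therefore isolated over $\mathbb C$.

Let $\Delta_c$ be the face of $\Delta$ spanned by $0$ and the unit vectors of the $c$-variables, and define $\Delta_u$ likewise. Note that $\nabla_cF_s$ is an affine function of $u$ alone, and $\nabla_uF_s$ of $c$ alone. The exponent vectors therefore lie in

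* $\Delta+\Delta_c+\Delta_u$ for the first $d$ equations,
* $\Delta+\Delta_u$ for the next $l$ equations,
* $\Delta+\Delta_c$ for the last $K$ equations.

This remains true after translating the variables, so we may assume that none of our finitely many solutions has a zero coordinate.

Apply Bernstein's theorem and expand the mixed volume by choosing one summand in each equation. Each term is at most one. It is zero if $\Delta_c$ is chosen more than $l$ times or $\Delta_u$ more than $K$ times. A term is determined by the equations choosing $\Delta_c$, out of $d+K$, and those choosing $\Delta_u$, out of $d+l$. This gives the stated count. ∎

### A.2 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Since $\mathcal X$ is finite, we can lower each bias slightly so that $f_s$ never vanishes and no prediction changes. Put $K=Mn$ and $u(x)=(k_m(x_i,x))_{m,i}$. Then $f_s(x)=F_s(c(x),u(x))$ with $F_s$ as in Lemma A.1. Hence $\hat x=(\operatorname{sgn}f_s(x))_{s\in\mathbb N_d}$ takes at most $Z=S(d+K,l)S(d+l,K)$ values.

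The point $x$ is determined by $\hat x$ and the $d$ products $x^s\hat x^s$. Subadditivity of entropy and concavity of $h$ give
$$d\le\log_2Z+\sum_sh(\mathrm{err}_s(f_s))\le\log_2Z+d\,h(\bar e),$$
which is (3).

Recall that $S(a,b)\le2^{a\,h(\lambda)}$ if $b\le\lambda a$ and $\lambda\le1/2$. For $l\le\gamma d$ and $K\le\kappa d$ with $\kappa\le1/2$, inequality (3) yields
$$1-h(\bar e)\le(1+\kappa)h(\gamma)+2h(\kappa).$$
For small $\kappa$ the right side is less than $1-h(\varepsilon)$, which forces $\bar e>\varepsilon$. ∎

*Proof of Corollary 5.* Choose $\gamma\in(0,1/2)$ with $h(\gamma)+h(\varepsilon)<1$, and take $\kappa\le\gamma$ in Theorem 4. Condition on the training inputs.

In the first two cases, at most $n\le\gamma d$ memberships are nonzero at some training input. By Section 2.2 the others can be dropped from (1).

In the third case, $2\Omega$ is a squared Hilbert norm, and (P) is a kernel machine for the kernel $\sum_jc_j(x)c_j(x')k_1(x,x')$. Its minimizers have the form (1) with this kernel and $l=M=1$.

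In each case, apply Theorem 4 and average over the inputs. ∎

### A.3 Lemmata Used for the Constructions

Fix an integer $a\ge2$ with $2^{1-a}\le\varepsilon/3$. Split $\mathcal X$ into
$$A_0=\{x^1=\dots=x^{a-1}=1,\ x^a=-1\},\qquad A_1=\{x^1=\dots=x^a=1\},$$
and the remainder $A_2$. The examples in $A_0$ will fix the bias, those in $A_1$ will identify $s$, and the predictions will be accurate on $A_2$. Put $T=\{a+1,\dots,d\}$ and $\nu=2^{-a-1}n$. Let $(e_x)_{x\in\mathcal X}$ be orthonormal vectors.

Given $\delta\in(0,1/4]$, call an outcome $(s,x_1,\dots,x_n)$ *regular* if:

* $s\in T$ and the inputs are distinct;
* in each of $A_0$ and $A_1$, the number of examples of each label lies in $[(1-\delta)\nu,(1+\delta)\nu]$.

By Chebyshev's inequality, regularity fails with probability at most $a/d+n^22^{-d}+4/(\delta^2\nu)$. We also use the following fact. Conditionally on $s\in T$, the labels and the first $a$ coordinates of the inputs, the entries $x_i^t$ with $t\in T\setminus\{s\}$ are independent uniform signs.

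The *reduced problem* is (P) with the loss (4) and with the examples in $A_2$ omitted. For a regular outcome, call $x$ *safe* if $x^sf(x)>0$ for every minimizer $f$ of the reduced problem.

**Lemma A.2.** *Add $L^2\,\mathbb 1[x=x'\in A_2]$ to one kernel of a design with the loss (4). If $L$ is large enough, then for every regular outcome, every minimizer of (P) for the modified design is correct at all safe points other than the training inputs.*

*Proof.* Fix a regular outcome. We may take all feature spaces finite-dimensional. The reduced objective is continuous, and it is coercive because both labels occur. Let $J^*$ be its minimum.

The modification appends the feature $L\,\mathbb 1[x\in A_2]e_x$. Starting from a reduced minimizer, weights of size $O(1/L)$ on this feature make the loss vanish at all examples in $A_2$. Indeed, the inputs are distinct and each has a positive membership. So the modified minimum is at most $J^*+o(1)$ as $L\to\infty$.

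Take any modified minimizer and delete its new weights. By Section 2.2, this changes $f$ only at training inputs in $A_2$. The resulting parameters have reduced objective at most $J^*+o(1)$. As $L\to\infty$ they stay bounded, and all their limit points are reduced minimizers. This proves the claim for a given outcome and safe point, and there are finitely many such pairs. ∎

Suppose that $n\to\infty$ and $n=O(d)$ as $d\to\infty$. A test point lies outside $A_2$ with probability at most $\varepsilon/3$, and is a training input with probability at most $n2^{-d}$. By Lemma A.2, a design of error at most $\varepsilon$ exists for large $d$ once we find one with
$$\Pr[\text{the outcome is regular},\ x\in A_2,\ x\text{ is not safe}]\le\varepsilon/3+o(1).\tag{5}$$

**Lemma A.3.** *Suppose that all features and memberships are constant on $A_0$. Suppose also that some cluster $j_0$ has $c_{j_0}\ge1/2$ on $A_1$, and that some $\phi_{m_0}$ has $\mathbb 1[x\in A_1]e_x$ as an orthogonal component. For a regular outcome, every reduced minimizer and its dual variables satisfy:*

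1. *$\sum_{x_i\in A_1}|\alpha_i|\le8n$;*
2. *$y_if(x_i)\ge1$ for $x_i\in A_1$, with equality if $\alpha_i\neq0$;*
3. *$f=-1$ on $A_0$.*

*Proof.* Let $n_+$ and $n_-$ be the label counts in $A_0$. Regularity gives $1\le n_+<2n_-$. Every model takes a constant value $t$ on $A_0$, where its loss is $n_+(1-t)_++2n_-(1+t)_+$. This function is minimized at $t=-1$. At every other $t$, all its subgradients have absolute value at least one.

Consider the model with $b=-1$ whose only nonzero weight is
$$w_{j_0}^{(m_0)}=\sum_{x_i\in A_1,\,y_i=1}\frac{2\,e_{x_i}}{c_{j_0}(x_i)}.$$
It has the least possible loss on $A_0$, zero loss on $A_1$, and $\Omega\le8n$. Every minimizer therefore satisfies
$$8n\ge\Omega(w)\ge\tfrac12\|g_{j_0}^{(m_0)}\|^2\ge\tfrac18\sum_{x_i\in A_1}\alpha_i^2 .$$
The first claim follows by Cauchy–Schwarz.

A margin below one would force $|\alpha_i|\ge C=9n$, and a margin above one forces $\alpha_i=0$. This proves the second claim. Finally, $|\sum_{x_i\in A_0}\alpha_i|\le8n<C$ because the dual variables sum to zero. The loss on $A_0$ thus has a subgradient of absolute value below one at $t$, so $t=-1$. ∎

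Both designs below contain a small parameter $\theta>0$. Limits as $\theta\to0$ are taken for fixed $d$, $n$ and outcome, and are uniform over the reduced minimizers. As there are finitely many outcomes and test points, one value of $\theta$ serves for all of them. The parameter $L$ is chosen last.

### A.4 Proof of Theorem 6

**The design.** Take $\delta=1/4$. If $M\ge\lceil p^*\rceil$, put $R=\lceil p^*\rceil$ and $N=\lfloor M/R\rfloor$. Otherwise put $R=N=1$. Split $T$ into $N$ blocks of size at most $d_1=\lceil d/N\rceil$. Since $M\le d^{1/p}$, in both cases
$$d^{1/p^*}\le d_1=O_p(d/M),\qquad d\le d_1^R .$$

For each block $I$, choose coefficients $\lambda_{I,r}(\theta)$, $r\in\mathbb N_R$, such that
$$\sum_{r\in\mathbb N_R}\lambda_{I,r}(\theta)\,(1+r\theta u)^{p^*-1}\longrightarrow(u-|I|)^{R-1}\qquad(\theta\to0),\tag{6}$$
uniformly for bounded $u\ge0$. To see that this is possible, let $0\le i\le R-1$. The $i$-th forward difference of $r\mapsto(1+r\theta u)^{p^*-1}$ at $r=1$, divided by $\theta^i$, tends to $(p^*-1)\cdots(p^*-i)\,u^i$. The coefficient is nonzero because $i<p^*$.

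Let $x^I$ be the restriction of $x$ to $I$. Use one cluster and the $NR\le M$ feature maps
$$\phi_{I,r}(x)=\begin{cases}(0,\ 0),&x\in A_0,\\ \big(e_x,\ \sqrt{r\theta}\,x^I\big),&x\in A_1,\\ \Big(0,\ \dfrac{\lambda_{I,r}(\theta)}{\theta\sqrt{r\theta}}\,x^I\Big),&x\in A_2.\end{cases}$$

**The minimizers.** Fix a regular outcome. Lemma A.3 applies and gives $b=-1$. Put
$$z=\sum_{x_i\in A_1}\alpha_ix_i,\qquad u_I=\|z^I\|^2\Big/\sum_{x_i\in A_1}\alpha_i^2\ \le\ nd .$$
The denominator is nonzero, since otherwise $f\equiv-1$, contrary to Lemma A.3. By (2), the kernel weights are
$$\beta_{I,r}=\beta_0\,(1+r\theta u_I)^{p^*-1},\qquad \beta_0=\Big(\sum_{I,r}(1+r\theta u_I)^{p^*}\Big)^{-1/p}\longrightarrow(NR)^{-1/p}.$$

For $x_i\in A_1$ we obtain $f(x_i)=-1+(NR)^{1/p^*}\alpha_i+O(\theta)$. By Lemma A.3, $\alpha_i\to2(NR)^{-1/p^*}$ if $y_i=1$, and $\alpha_i\to0$ if $y_i=-1$.

Let $\nu_1$ be the number of positive examples in $A_1$, and let $\zeta$ be the sum of their inputs. For $x\in A_2$,
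$$\theta f(x)=-\theta+\beta_0\sum_I\sum_r\lambda_{I,r}(\theta)(1+r\theta u_I)^{p^*-1}\langle z^I,x^I\rangle .$$
By (6), this converges to a positive multiple of
$$G(x)=\sum_IQ_I^{R-1}\langle\zeta^I,x^I\rangle=:\sum_{t\in T}G_t\,x^t,\qquad Q_I=\|\zeta^I\|^2-|I|\,\nu_1 .$$
So for small $\theta$, every $x\in A_2$ with $x^sG(x)>0$ is safe.

**The error.** Assume $\nu_1\ge2d_1$. Since $\zeta^s=\nu_1$, the block containing $s$ has $Q_I\ge\nu_1^2/2$. Hence $G_s\ge2^{1-R}\nu_1^{2R-1}$, and Chebyshev's inequality gives
$$\Pr_x[x^sG(x)\le0]\le\sum_{t\ne s}G_t^2/G_s^2 .$$

Take expectations over the independent signs described in A.3. The other coordinates in the block of $s$ contribute $\sum_t\mathbb E(\zeta^t)^2/\nu_1^2\le d_1/\nu_1$.

For any other block $I$, $Q_I$ is a polynomial of degree two in these signs with $\mathbb EQ_I^2\le2d_1\nu_1^2$. Bonami's inequality [5] states that a polynomial $Q$ of degree $k$ in independent uniform signs satisfies $\|Q\|_{L_{2R}}\le(2R-1)^{k/2}\|Q\|_{L_2}$. Together with Hölder's inequality it gives, for $t\in I$,
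$$\mathbb EG_t^2\le\|Q_I\|_{L_{2R}}^{2R-2}\,\|\zeta^t\|_{L_{2R}}^2=O_p\big(d_1^{R-1}\nu_1^{2R-1}\big).$$
There are at most $d\le d_1^R$ such coordinates, so they contribute $O_p((d_1/\nu_1)^{2R-1})$.

The total is $O_p(d_1/\nu_1)$, and $\nu_1\ge\frac34\,2^{-a-1}n$. Taking $n$ to be a large constant multiple of $d_1$ ensures both $\nu_1\ge2d_1$ and (5). ∎

### A.5 Proof of Theorem 7

The following lemma supplies the encoding. It is a version of the capacity results [8, 10] for binary vectors of constant weight.

**Lemma A.4.** *Let $\gamma>1/2$ and $\varepsilon>0$. There are integers $d_0$ and $l_0<\gamma d_0$, sets $J_1,\dots,J_{d_0}\subseteq\mathbb N_{l_0}$, a number $\delta\in(0,1/4]$ and a map $v:\{\pm1\}^{d_0}\to[0,2]^{l_0}$ such that all but a fraction $\varepsilon/3$ of the $\sigma\in\{\pm1\}^{d_0}$ satisfy*
$$\sigma^t\Big(\lambda\sum_{j\in J_t}v_j(\sigma)-1\Big)>0\qquad\text{for all }t\in\mathbb N_{d_0}\text{ and }|\lambda-1|\le2\delta.\tag{7}$$

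*Proof.* A finite arrangement of linear hyperplanes has at least as many regions as distinct intersections, where the whole space counts as an intersection (cf. [23]). This follows by induction. Adding a hyperplane $H$ increases the number of regions by the number of regions induced in $H$, and each new intersection is an intersection of the arrangement induced in $H$.

Choose $1/2<\gamma_1<\gamma_2<\gamma$. For large $d_0$, put $l_0=\lceil\gamma_2d_0\rceil$ and $r=\lfloor l_0/2\rfloor$. Draw $J_1,\dots,J_{d_0}$ independently and uniformly among the $r$-subsets of $\mathbb N_{l_0}$, and let $\chi_t$ be their indicator vectors. Call $I\subseteq\mathbb N_{d_0}$ *closed* if the span of $\{\chi_t:t\in I\}$ contains no $\chi_t$ with $t\notin I$.

A $k$-dimensional subspace contains at most $2^k$ binary vectors, because some $k$ coordinates determine its elements [18]. Also, $\binom{l_0}{r}\ge2^{l_0}/(l_0+1)$. So a fixed $I$ with $|I|\le\gamma_1d_0$ fails to be closed with probability at most
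$$d_0(l_0+1)\,2^{-(\gamma_2-\gamma_1)d_0}=o(1).$$
All but a fraction $o(1)$ of the subsets have $|I|\le\gamma_1d_0$. For large $d_0$, some choice of the $J_t$ therefore has at least $(1-\varepsilon/3)2^{d_0}$ closed sets.

Distinct closed sets have distinct spans, so they give distinct intersections of the hyperplanes $\chi_t^\perp$. These hyperplanes thus cut out at least $(1-\varepsilon/3)2^{d_0}$ regions. For the sign vector $\sigma$ of each region, choose $\xi\in[-1,1]^{l_0}$ with $\sigma^t\langle\chi_t,\xi\rangle>0$ for all $t$, and put $v_j(\sigma)=(1+\xi_j)/r$. Put $v(\sigma)=0$ for all other $\sigma$. For the sign vectors of regions, (7) holds at $\lambda=1$. By finiteness it holds near $\lambda=1$. ∎

**The design.** Take $d_0,l_0,\delta$ from Lemma A.4. Split $T$ into blocks of size $d_0$, leaving out fewer than $d_0$ coordinates. The event that $s$ is left out has probability $o(1)$, and we disregard it.

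Give each block its own $l_0$ clusters and its own copy of the encoding. Each covered coordinate $t$ then has a set $J_t$ of clusters. Each cluster $j$ has a function $v_j(x)$ of the coordinates in its block, and a set $T_j=\{t:j\in J_t\}$ of size at most $d_0$. Number these clusters $1,\dots,l_1$, and add a cluster $0$. For large $d$ we have $l_1+1\le\gamma d$.

With $\eta=\delta/(4l_1)$, define for $j\ge1$:

| | $x\in A_0$ | $x\in A_1$ | $x\in A_2$ |
|---|---|---|---|
| $c_j(x)$ | $\eta$ | $\eta\,\mathbb 1[x^t=-1\text{ for all }t\in T_j]$ | $\eta\,v_j(x)$ |
| $\phi_1(x)$ | $-\theta$ | $0$ | $1/(2\nu\theta\eta^2)$ |
| $\phi_2(x)$ | $0$ | $e_x$ | $0$ |

Put $c_0=1-\sum_{j\ge1}c_j$. This is nonnegative everywhere and at least $1-\delta/4$ on $A_1$. Lemma A.2 will be applied to $k_2$, which stays diagonal.

**Elimination.** Call a cluster *occupied* if it has positive membership at some positive example in $A_1$. For a regular outcome, cluster $0$ is occupied. No $j\in J_s$ is occupied, because $s\in T_j$ and positive examples have $x_i^s=1$.

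Now let $j\ge1$ and $j\notin J_s$. Under the conditioning in A.3, each positive example in $A_1$ independently has $c_j>0$ with probability at least $2^{-d_0}$. Hence the probability that the outcome is regular and some such $j$ is unoccupied is at most
$$l_1\exp(-2^{-d_0}\nu/2).$$
This is $o(1)$ when $n$ is a large constant multiple of $\log d$, with the constant depending only on $\gamma$ and $\varepsilon$. So fix a regular outcome whose unoccupied clusters are exactly those in $J_s$.

**The minimizers.** Lemma A.3 applies. Put $\Sigma=\sum_{x_i\in A_1}\alpha_i=-\sum_{x_i\in A_0}\alpha_i$, so that $|\Sigma|\le8n$. Then
$$g_j^{(1)}=\theta\eta\Sigma\quad(j\ge1),\qquad g_0^{(1)}=O(\theta).$$
Thus all $w_j^{(1)}$ are $O(\theta)$. Since $f=-1$ on $A_0$, we get $b=-1+O(\theta^2)$. For $x_i\in A_1$, (2) gives
$$f(x_i)=b+\tilde k_i\alpha_i,\qquad \tilde k_i=\sum_j\beta_{j2}\,c_j^2(x_i)\le1 .$$

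If $y_i=1$, then $f(x_i)\ge1$ forces $\alpha_i\ge1$ for small $\theta$. The margin constraint is then tight, so $\tilde k_i\alpha_i=2+O(\theta^2)$. Every occupied cluster therefore has $\|g_j^{(2)}\|\ge\eta$. Since $q>2$, (2) yields
$$\beta_{j1}\to0,\qquad\beta_{j2}\to1\qquad(j\notin J_s).\tag{8}$$
Applied to $j=0$, this shows that $\tilde k_i\ge(1-\delta/4)^2-o(1)\ge1-\delta/2$ for all $x_i\in A_1$.

If $y_i=-1$ and $x_i\in A_1$, then either $\alpha_i=0$ or $f(x_i)=-1$. In both cases $\alpha_i=O(\theta^2)$. Summing over $A_1$ and using regularity,
$$1-\delta-o(1)\le\frac{\Sigma}{2\nu}\le\frac{1+\delta}{1-\delta/2}+o(1).$$
So $\lambda:=\Sigma/(2\nu)$ satisfies $|\lambda-1|\le2\delta$ for small $\theta$.

For $j\in J_s$, only negative examples contribute to $g_j^{(2)}$. Hence $\|g_j^{(2)}\|=O(\theta^2)$, whereas $g_j^{(1)}\ge\theta\eta\nu$. By (2),
$$\beta_{j1}\to1\qquad(j\in J_s).\tag{9}$$

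**The prediction.** Combining (8) and (9), for $x\in A_2$,
$$f(x)=b+\frac1{2\nu\theta\eta^2}\sum_jc_j(x)\,\beta_{j1}\,g_j^{(1)}=\lambda\sum_{j\in J_s}v_j(x)-1+o(1).$$
The left side of (7) is bounded away from zero on the compact range of $\lambda$. So for small $\theta$, a point $x\in A_2$ is safe whenever its restriction to the block of $s$ satisfies (7). That restriction is uniform, so it violates (7) with probability at most $\varepsilon/3$. This proves (5). ∎

### A.6 Proofs of Theorem 3 and Proposition 8

*Proof of Theorem 3.* The first part follows from Theorems 4 and 6. The upper bound in the second part is Theorem 7.

The remaining lower bound is the standard counting argument. Fix a design and the training inputs, and select one minimizer for each label vector. Let $f_s$ be the one selected when the target is $s$. There are at most $2^n$ distinct classifiers $\psi$ among the $\operatorname{sgn}f_s$, and each satisfies $\sum_t(\mathbb E[x^t\psi(x)])^2\le1$ by Bessel's inequality. Hence
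$$\sum_s\big(1-2\,\mathrm{err}_s(f_s)\big)^2\le2^n .$$
By Cauchy–Schwarz and averaging over the inputs, error at most $\varepsilon$ requires $2^n\ge(1-2\varepsilon)^2d$. ∎

*Proof of Proposition 8.* Put $\Phi(x)=(c_j(x)\phi_m(x))_{j,m}$. Since $2p/(p+1)\le2$, the weight vector of $f_s$ has Hilbert norm at most $\sqrt D$. The assumption gives
$$\tfrac12\le\mathbb E[x^sf_s(x)]\le\sqrt D\,\big\|\mathbb E[x^s\Phi(x)]\big\| .$$
Squaring, summing over $s$ and using Bessel's inequality,
$$d/4\le D\,\mathbb E\|\Phi(x)\|^2\le DBM\,\mathbb E\sum_jc_j^2(x).$$
The claim follows because $\mathcal R^2\ge2DB\,n^{-2}\sum_{j,i}c_j^2(x_i)$. ∎
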